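\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\oo}{\mathscr{O}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\vsp}{\texttt{vsp}}
\newcommand{\cv}{c_{\mathrm{vsp}}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Vintage Factor Analysis with Varimax\\ Attains the Optimal Uniform Rate}
\author{Claude}
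\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{rz} proved that Principal Components Analysis (PCA) followed by Varimax estimates every row of the factor matrix in a semi-parametric factor model. Their bound on the largest row error is $O_p(\Delta_n^{-.24}\log^{2.75}n)$, and it requires the expected degree $\Delta_n$ to outgrow $\log^{11.1}n$. We find the true size of this error for $\Delta_n=O(n)$. In their setting it is $O_p(\Delta_n^{-1/2}\log^{3/2}n)$ as soon as $\Delta_n\gg\log^3n$. For Poisson or Bernoulli data it is $O_p(\Delta_n^{-1/2}\log n)$ as soon as $\Delta_n\gg\log^2n$. No estimator improves these rates or thresholds. For sparse Poisson data whose factors have exponential or Weibull tails, we also find the limit of the rescaled error of Varimax and the smallest limit available to any estimator. The two constants can differ, and one reweighting step comes arbitrarily close to the optimal one. The upper bounds follow from a single expansion: uniformly over the rows, PCA with Varimax agrees to first order with the least squares regression that one would run if the loadings were known.
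\end{abstract}

Data analysts have rotated factors since the work of \citet{thurstone} and \citet{kaiser}. Only recently did \citet{rz} prove that this practice recovers the latent factors of a large, sparse, noisy matrix. They named the procedure Vintage Sparse PCA (\vsp). This paper asks how accurate \vsp{} is, how much data it needs, and whether anything else could do better.

For example, let $A$ count the uses of $d$ words in $n$ documents, and let the factors measure how much of each topic a document contains. To name a topic, the analyst reads the documents with the largest estimated scores. These are atypical documents, and their counts have the largest variances. An average error says little about them. The useful guarantee is one that covers every row at once.

\begin{definition}\label{def:model}
In the \textbf{semi-parametric factor model} of \citet{rz}, the entries of $A\in\R^{n\times d}$ are independent given the latent matrices $Z\in\R^{n\times k}$ and $Y\in\R^{d\times k}$, and
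\[
\A=\E(A\mid Z,Y)=\rho_nZBY^T
\]
for a fixed invertible $B\in\R^{k\times k}$ and a scale $\rho_n>0$. We call $W=YB^T$ the loadings, $E=A-\A$ the noise, and $\Delta_n=d\rho_n$ the degree.
\end{definition}

Throughout, $k$ is fixed and $n\asymp d$, so $\Delta_n$ has the same order as the quantity $n\rho_n$ used by Rohe and Zeng. The order and the signs of the factors are not identified. So, with $\pp(k)$ the set of signed permutation matrices, the loss of an estimate $X$ is
\[
\err(X)=\min_{P\in\pp(k)}\|XP^T-Z\|_{2\to\infty}.
\]
Let $\check Z$ be the recentered output of \vsp. For independent, leptokurtic, sub-exponential factors, Theorem 4.1 of \citet{rz} states that
\begin{equation}\label{eq:rz}
\err(\check Z)=O_p(\Delta_n^{-.24}\log^{2.75}n)\qquad\text{when }\Delta_n\gg\log^{11.1}n.
\end{equation}

To our knowledge, \eqref{eq:rz} is still the best uniform bound for \vsp{} in this model. \citet{cape} proves a central limit theorem at the scale $\Delta_n^{-1/2}$ for one fixed row in blockmodels, and notes that it does not improve the uniform bound. \citet{bing} obtain minimax rates, up to logarithms, for a deflation form of Varimax. Their loss is the Frobenius error of the loadings, and their factors are sub-Gaussian. \citet{cui} replace Varimax with a different rotation. There are sharp row-wise bounds for principal components \citep{afwz,lww}, but these hold only up to an unknown orthogonal matrix, which is the very thing that Varimax must estimate. Section \ref{sec:related} says more about this literature.

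\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Setting & Largest row error & Needs $\Delta_n\gg$ & Source\\
\hline
Rohe and Zeng's noise & $\Delta_n^{-.24}\log^{2.75}n$ & $\log^{11.1}n$ & Equation \eqref{eq:rz}\\
\hline
Rohe and Zeng's noise & $\Delta_n^{-1/2}\log^{3/2}n$ & $\log^3n$ & Theorem \ref{thm:sharp}\\
Poisson or Bernoulli & $\Delta_n^{-1/2}\log n$ & $\log^2n$ & Corollary \ref{cor:count}\\
\quad same, relative to $1+\|Z_i\|$ & $\Delta_n^{-1/2}\log^{1/2}n$ & $\log n$ & Corollary \ref{cor:count}\\
\hline
\end{tabular}
\caption{Bounds for \vsp{} when $\rho_n=O(1)$. In each of the last three lines, both the rate and the threshold are optimal over all estimators (Theorems \ref{thm:sharp} and \ref{thm:const}).}\label{tab}
\end{table}

Table \ref{tab} lists the rates proved here. For Poisson data we go past rates. With Gamma factors, for instance, Theorem \ref{thm:const} shows that $\sqrt{\Delta_n}\,\err(\check Z)/\log n$ converges to an explicit constant. It also identifies the best constant that any estimator can reach, and shows that knowing the loadings would not lower it.

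Section \ref{sec:alg} states \vsp{} and a new optional step. Section \ref{sec:intuition} gives two deterministic results that explain the improvement. Section \ref{sec:main} gives the main theorem and shows that it is sharp. Section \ref{sec:count} treats count data. All proofs are in the appendix.

\vspace{.1in}\noindent
\textbf{Key Notation:} Write $L=\log n$, and drop the subscript $n$ when convenient. The $i$th row of a matrix $M$ is the row vector $M_i$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|M\|_{2\to\infty}=\max_i\|M_i\|$, and $\|M\|_{\max}=\max_{ij}|M_{ij}|$. The entrywise positive part is $[M]_+$. The orthogonal group is $\oo(k)$. Put $J_n=I_n-\1_n\1_n^T/n$, $\wt Z=J_nZ$, $\wt W=J_dW$, and $Z^o=Z-\E Z$. The row sizes are
\[
z_i=1+\|Z_i\|,\qquad y_j=1+\|Y_j\|.
\]
Finally, $x_n\gg x_n'$ means $x_n/x_n'\to\infty$.

\section{\vsp{} and an optional reweighting step}\label{sec:alg}

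The algorithm below is that of \citet{rz}, with their centering and recentering options turned on.

\begin{enumerate}
\item \textbf{Centering.} Form $\wt A=J_nAJ_d$.
\item \textbf{SVD.} Let $\wh U\wh D\wh V^T$ be the rank $k$ truncated singular value decomposition of $\wt A$.
\item \textbf{Varimax.} Let $\wh R$ be any maximizer of $\sum_{i,l}[\wh UR]_{il}^4$ over $R\in\oo(k)$. Because $\wh U$ has orthonormal columns, this is the Varimax problem without row normalization.
\item[-] Output: $\check Z=\wh Z+\1_n\wh\mu_Z$, where $\wh Z=\sqrt n\,\wh U\wh R$ and $\wh\mu_Z=n^{-1/2}\1_n^TA\wh V\wh D^{-1}\wh R$.
\end{enumerate}

The next step is needed only for the optimal constant in Theorem \ref{thm:const}(c). It uses a small share of the counts to estimate the variance of each entry, and then weights the remaining counts accordingly.

\begin{remark}\label{rem:reweight}[Optional reweighting step for counts]
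Fix $\gamma\in(0,1/2)$.
\begin{enumerate}
\item[i)] Draw $A'_{ij}\sim\mathrm{Binomial}(A_{ij},\gamma)$ independently, and set $A''=A-A'$.
\item[ii)] Let $Z'$ be the output of \vsp{} on $A'$, with signs chosen to make the column sums non-negative. Let $W'=[A'^TZ'(Z'^TZ')^{-1}]_+$.
\item[iii)] For each $i$, put $x_i=[Z'_i]_++\gamma\|Z'\|_{\max}\1_k^T$. Let $Q^{(i)}\in\R^{d\times k}$ have $j$th row $W'_j/(x_i\cdot W'_j)$, or zero if $W'_j=0$.
\item[iv)] Output the matrix $Z^\gamma$ with rows
\[
Z^\gamma_i=A''_iQ^{(i)}\big(Z'^TA''Q^{(i)}\big)^{-1}Z'^TZ'.
\]
\end{enumerate}
\end{remark}

If an inverse in either procedure does not exist, output zero. In our theorems this has vanishing probability.

\section{Intuition: \vsp{} imitates a regression on the true loadings}\label{sec:intuition}

\begin{quote}
Steps 1 and 2 produce a least squares estimate of $Z$, multiplied by an unknown $k\times k$ matrix, plus a remainder. Step 3 removes that matrix, with an error that is linear in the error of the sample fourth moments.
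\end{quote}

An analyst who knew $\rho W$ could regress each row of $A$ on it, with an intercept. The slopes would be the rows of
\begin{equation}\label{eq:xi}
\rho^{-1}A\wt W(\wt W^T\wt W)^{-1}=Z+\Xi,\qquad\text{where}\quad\Xi=\rho^{-1}E\wt W(\wt W^T\wt W)^{-1}.
\end{equation}
Given $Z$ and $Y$, the rows of $\Xi$ are independent and have mean zero.

\begin{prop}\label{prop:identity}[Steps 1 and 2 of \vsp]
Suppose that $\wt W$ and $\wh D$ have rank $k$. Let $\Pi$ project onto the column space of $\wt W$, and define
\[
T=\sqrt n\,\rho\,\wt W^T\wh V\wh D^{-1},\qquad F=\sqrt n\,E(I_d-\Pi)\wh V\wh D^{-1}.
\]
Then $\check Z=\{(Z+\Xi)T+F\}\wh R$ and $\sqrt n\,\wh U=J_n\{(Z+\Xi)T+F\}$.
\end{prop}

The matrix $F$ is the product of the noise and the error in $\wh V$, so one expects it to be of second order. For Varimax to undo $T$, we use the same identification conditions as Rohe and Zeng.

\begin{assumption}\label{as:id}
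The rows of $Z$ are iid from a fixed law. The $k$ coordinates of $Z_1$ are independent, with variance one and kurtoses $\kappa_l=\E(Z^o_{1l})^4>3$.
\end{assumption}

\begin{prop}\label{prop:varimax}[Step 3 of \vsp]
Let Assumption \ref{as:id} hold with finite $\kappa_l$. Suppose that every sample moment of order four of the rows of $X\in\R^{n\times k}$ is within $\delta$ of the same moment of $Z^o_1$. Then every maximizer $Q\in\oo(k)$ of $\sum_{i,l}[XQ]_{il}^4$ satisfies
\[
\min_{P\in\pp(k)}\|Q-P\|_F\le C\delta,
\]
where $C$ depends only on $k$ and $\min_l\kappa_l$.
\end{prop}

The proof of \eqref{eq:rz} compares values of the Varimax objective, which gives $\sqrt\delta$ in place of $\delta$. Comparing increments avoids this loss, as is usual for M-estimators \citep[Section 5.8]{vdv}. A second gain comes from the size of $\delta$. The errors $\Xi_i$ are independent and centered, so their first order effect on the fourth moments averages out. Ignoring logarithms, the rotation error therefore falls from $\Delta^{-1/4}$ to $\Delta^{-1}+n^{-1/2}$. The second gain is what lets us compute constants. The rotation error is multiplied by rows of $Z$ as long as $\log n$, and it must still be negligible after that.

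\section{The main theorem}\label{sec:main}

\begin{quote}
Theorem \ref{thm:main} says that, in all rows at once, the error of \vsp{} is the regression error $\Xi_i$ plus a term of the order of its square and a sampling term. Theorem \ref{thm:sharp} turns this into the optimal replacement for \eqref{eq:rz}.
\end{quote}

\begin{assumption}\label{as:tail}
For some $c_0>0$, we have $\E e^{c_0z_1}<\infty$ and $\sup_{n,j}\E e^{c_0y_j}<\infty$. Also, $\|(\wt W^T\wt W/d)^{-1}\|=O_p(1)$.
\end{assumption}

The first sentence follows from Assumption 2 of \citet{rz}. The second says that the centered signal has rank $k$, which their proof also uses.

\begin{assumption}\label{as:noise}
There is a deterministic $\sigma=\sigma_n$ with $d\sigma^2\ge L$ such that the following holds with probability tending to one over $(Z,Y)$. For all $i$ and $j$, with $\sigma_{ij}^2=\sigma^2a_ib_j$,
\begin{equation}\label{eq:mgf}
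\log\E\big(e^{\lambda E_{ij}}\mid Z,Y\big)\le\sigma_{ij}^2\lambda^2e^{|\lambda|}\qquad\text{for }|\lambda|\le1/\sigma_{ij}.
\end{equation}
Here either $a_i=b_j=1$ for all $i,j$ (the \textbf{flat} case), or $a_i=z_i$ and $b_j=y_j$ for all $i,j$ (the \textbf{proportional} case).
\end{assumption}

The flat case contains the noise allowed by Rohe and Zeng. The proportional case describes counts, whose variances grow with their means. The noise level of a typical row, inflated for a union bound, is
\[
\eta=\frac{\sigma}{\rho}\sqrt{\frac{L}{d}}.
\]
For counts, $\sigma^2\asymp\rho$ and so $\eta\asymp\sqrt{L/\Delta}$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:id}, \ref{as:tail}, and \ref{as:noise} hold, and let $\eta\to0$. Then there are $P_n\in\pp(k)$ such that
\begin{equation}\label{eq:main}
\max_{i\le n}\frac{\|\check Z_iP_n^T-Z_i-\Xi_i\|}{\eta^2a_i+z_i/\sqrt n}=O_p(1)
\qquad\text{and}\qquad
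\max_{i\le n}\frac{\|\Xi_i\|}{\eta\sqrt{a_i}}=O_p(1).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}. To compare with \eqref{eq:rz}, let $\bar\rho=\max_{ij}|\A_{ij}|$. The noise condition of Rohe and Zeng is that, eventually in $n$,
\begin{equation}\label{eq:rznoise}
\E(E_{ij}^m\mid Z,Y)\le\max\{(m-1)!\,\bar\rho^{\,m/2},\ \bar\rho\}\qquad\text{for all }i,j\text{ and }m\ge2.
\end{equation}
In our lower bounds, an \textit{oracle estimator} is any function of $A$, $Y$, and independent randomness. It may also use $B$, $\rho$, and the law of $Z$.

\begin{theorem}\label{thm:sharp}
(a) Let Assumptions \ref{as:id} and \ref{as:tail} and condition \eqref{eq:rznoise} hold. If $\Delta\gg\log^3n$, then
\[
\err(\check Z)=O_p\Big(\frac{\log^{3/2}n}{\sqrt\Delta}+\frac{\log n}{\sqrt n}\Big).
\]
The second term can be dropped when $\rho=O(1)$.

(b) For every $k$ and every sequence $\rho_n$, there is a model satisfying Assumptions \ref{as:id} and \ref{as:tail} and condition \eqref{eq:rznoise} in which every oracle estimator $X$ has
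\[
\pr\Big(\err(X)\ge\tfrac14\min\big\{1,\ \Delta^{-1/2}\log^{3/2}n\big\}\Big)\to1.
\]
\end{theorem}

Thus \vsp{} is uniformly consistent throughout this class of models exactly when any estimator is. The proof is in Appendix \ref{app:sharp}.

\section{Count data as semi-parametric factor models}\label{sec:count}

\begin{quote}
Condition \eqref{eq:rznoise} lets every entry be as noisy as the noisiest one. Counts are better behaved, and Corollary \ref{cor:count} gives them a faster rate. For Poisson counts, Theorem \ref{thm:const} gives the exact constants.
\end{quote}

\subsection{Poisson and Bernoulli entries}

\begin{corollary}\label{cor:count}
Let Assumptions \ref{as:id} and \ref{as:tail} hold. Suppose that, with probability tending to one over $(Z,Y)$, each $A_{ij}$ is conditionally Poisson or Bernoulli with mean $\A_{ij}$. If $\rho=O(1)$ and $\Delta\gg\log n$, then
\[
\max_{i\le n}\frac{\|\check Z_iP_n^T-Z_i\|}{z_i}=O_p\Big(\sqrt{\frac{\log n}{\Delta}}\Big).
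\]
If moreover $\Delta\gg\log^2n$, then $\err(\check Z)=O_p(\Delta^{-1/2}\log n)$.
\end{corollary}

For bounded factors, the first display already gives $\err(\check Z)=O_p(\sqrt{\log n/\Delta})$.

\subsection{Exact constants for Poisson factor models}

\begin{assumption}\label{as:pois}
The matrices $Z$ and $W$ are independent and non-negative, the rows of $W$ are iid from a fixed law, and $A_{ij}\sim\mathrm{Poisson}(\A_{ij})$ given $(Z,Y)$. On some half-line $(t_0,\infty)$, the law of $Z_{1l}$ has a density $p_l$ with
\[
-t^{-\alpha}\log p_l(t)\to\theta_l\in(0,\infty)\quad\text{as }t\to\infty,
\]
where $\alpha\ge1$ is the same for all $l$.
\end{assumption}

The factors may have an atom at zero. The main example is the Gamma factor, which arises in Rohe and Zeng's version of Latent Dirichlet Allocation. A Gamma variable with shape $s_l$ and variance one has $\alpha=1$ and $\theta_l=\sqrt{s_l}$.

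Let $w=W_1$, $\wt w=w-\E w$, and $\Sigma=\E\,\wt w^T\wt w$. For $x\in(0,\infty)^k$, define
\[
\Theta(x)=\sum_l\theta_lx_l^\alpha,\qquad
\Gamma(x)=\Sigma^{-1}\E\big[(x\cdot w)\,\wt w^T\wt w\big]\Sigma^{-1},\qquad
\II(x)=\E\Big[\frac{w^Tw}{x\cdot w}\Big],
\]
with $0/0=0$. The first two extend continuously to $[0,\infty)^k$. For a row with factors $x$, the matrix $\Gamma(x)/\Delta$ is the limiting covariance of least squares and $\Delta\II(x)$ is the limiting Fisher information. Define the rate and the two constants
\begin{gather*}
r_n=\sqrt{\frac{\log^{1+1/\alpha}n}{\Delta}},\\
\cv^2=2\sup_x\|\Gamma(x)\|\{1-\Theta(x)\},\qquad
c_*^2=2\sup_x\|\II(x)^{-1}\|\{1-\Theta(x)\}.
\end{gather*}

\begin{theorem}\label{thm:const}
Let Assumptions \ref{as:id}, \ref{as:tail}, and \ref{as:pois} hold. Then $0<c_*\le\cv<\infty$, and:
\begin{enumerate}
\item[(a)] If $\rho\to0$ and $r_n\to0$, then $\err(\check Z)/r_n\to\cv$ in probability.
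\item[(b)] There is a $c'>0$ such that, for every sequence $\rho_n$, every $c<c_*$, and every oracle estimator $X$, with probability tending to one,
\[
\err(X)\ge c\min\{1,r_n\}\quad\text{and}\quad
\min_{P\in\pp(k)}\max_i\frac{\|X_iP^T-Z_i\|}{z_i}\ge c'\min\Big\{1,\sqrt{\frac L\Delta}\Big\}.
\]
\item[(c)] If $\rho\to0$ and $r_n\to0$, then the estimator in Remark \ref{rem:reweight} satisfies
\[
\err(Z^\gamma)/r_n\le c_*+C\gamma+o_p(1),
\]
where $C$ does not depend on $\gamma$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:const}. In the sparse regime, then, uniform consistency is possible if and only if $\Delta\gg\log^{1+1/\alpha}n$, and \vsp{} achieves it whenever it is possible. Parts (b) and (c) show that $c_*$ is the optimal constant. The reweighting step approaches it without knowing $Y$, $B$, $\rho$, $\alpha$, or $\theta$.

The suprema express a trade-off. About $n^{1-\Theta(x)}$ rows lie near $L^{1/\alpha}x$. Longer rows are noisier, but fewer of them compete for the maximum. When $\alpha=1$, both $\Gamma$ and $\Theta$ are linear, so
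\[
\cv^2=\max_l\frac{\|\Gamma(e_l)\|}{2\theta_l},
\]
where $e_l$ is the $l$th coordinate vector. This value is attained at $x=e_l/(2\theta_l)$, which is halfway out along one of the radial streaks of \citet{thurstone}.

For example, let $B=I_k$ and let all entries of $Z$ and $Y$ be independent standard exponentials. Then $\Gamma(e_1)=\mathrm{diag}(3,1,\dots,1)$ and $\cv^2=3/2$ for every $k$. For $k=1$, we have $\II(x)=1/x$ and $c_*^2=1/2$. For $k=2$, every unit vector $u$ has $\E|u\cdot w|\ge1/\sqrt2$, so Cauchy--Schwarz gives $\|\II(x)^{-1}\|\le2\Theta(x)$ and $c_*^2\le1$. In both cases reweighting is a strict improvement.

\subsection{Relationship to entrywise analysis and efficient estimation}\label{sec:related}

\citet{afwz} used leave-one-out arguments to linearize eigenvectors entry by entry. \citet{xie} obtained limit theorems for weak signals, and \citet{kewang} gave entrywise bounds under severe degree heterogeneity. The closest bound to ours is Corollary 1 of \citet{lww}. For Bernoulli entries, exponential factors, and $\Delta\gg\log^2n$, it gives the order $\Delta^{-1/2}\log n$ for the rescaled eigenvectors of an uncentered symmetric matrix, up to an unknown orthogonal matrix. Theorem \ref{thm:main} shows that centering, whitening, and estimating the rotation add nothing at this order, and it isolates the leading term.

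Our treatment of the SVD combines the leave-one-out idea with the resolvent identities familiar from \citet{ekyy}. We run that argument in an empirical Orlicz norm. This handles unbounded factors down to $\Delta\gg\log n$.

For noiseless data, root-$n$ rates for fourth moment rotations are known from Independent Components Analysis \citep{miettinen}. \citet{huanggu} derive uniform row-wise expansions for a likelihood method and also study a Varimax rotation of its output. In their model it is the natural parameter that has low rank, and their signal condition involves an incoherence parameter and higher powers of $\log n$.

\citet{yanlevin} prove minimax lower bounds on the $2\to\infty$ rate for random dot product graphs. Theorem \ref{thm:const}(b) instead holds for each fixed factor distribution and has the exact constant. The idea of improving a spectral estimate by one weighted step appears in \citet{xiexu}, and the splitting of counts follows the graph splitting of \citet{abh}.

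\section{Discussion}

Rohe and Zeng showed that PCA with Varimax estimates the factors. The results above show that it does so at the best possible uniform rate, and at the smallest possible degree. For sparse Poisson data, not knowing the rotation has no first order cost. The only first order loss is the usual one of unweighted least squares, and reweighting removes it.

Several limits remain. As in \eqref{eq:rz}, the rank is fixed, $n\asymp d$, and $\wh R$ is a global maximizer. We have not treated symmetric matrices or hard clustering models, whose factors are dependent. The exact constants are proved only for Poisson entries.

\begin{thebibliography}{99}\small
\bibitem[Abbe et~al.(2016)]{abh} E. Abbe, A. S. Bandeira, and G. Hall. Exact recovery in the stochastic block model. \emph{IEEE Transactions on Information Theory}, 62:471--487, 2016.
\bibitem[Abbe et~al.(2020)]{afwz} E. Abbe, J. Fan, K. Wang, and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Annals of Statistics}, 48:1452--1474, 2020.
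\bibitem[Bandeira and van Handel(2016)]{bvh} A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Annals of Probability}, 44:2479--2506, 2016.
\bibitem[Bing et~al.(2023)]{bing} X. Bing, X. He, D. Jin, and Y. Zhang. Optimal vintage factor analysis with deflation varimax. arXiv:2310.10545, 2023.
\bibitem[Cape(2024)]{cape} J. Cape. On varimax asymptotics in network models and spectral methods for dimensionality reduction. arXiv:2403.05461, 2024.
\bibitem[Cui et~al.(2026)]{cui} C. Cui, Y. Chen, J. Ouyang, and G. Xu. Beyond vintage rotation: Bias-free sparse representation learning with oracle inference. arXiv:2602.22590, 2026.
\bibitem[Dembo and Zeitouni(1998)]{dz} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.
\bibitem[Erd\H{o}s et~al.(2013)]{ekyy} L. Erd\H{o}s, A. Knowles, H.-T. Yau, and J. Yin. Spectral statistics of Erd\H{o}s--R\'enyi graphs I: Local semicircle law. \emph{Annals of Probability}, 41:2279--2375, 2013.
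\bibitem[Huang and Gu(2026)]{huanggu} C. Huang and Y. Gu. From good starts to optimal inference: Generalized latent factor models with missing data. arXiv:2609.11740, 2026.
\bibitem[Kaiser(1958)]{kaiser} H. F. Kaiser. The varimax criterion for analytic rotation in factor analysis. \emph{Psychometrika}, 23:187--200, 1958.
\bibitem[Ke and Wang(2022)]{kewang} Z. T. Ke and J. Wang. Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087, 2022.
\bibitem[Liu et~al.(2026)]{lww} F. Liu, K. Wang, and W. Wang. Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263, 2026.
\bibitem[Miettinen et~al.(2015)]{miettinen} J. Miettinen, S. Taskinen, K. Nordhausen, and H. Oja. Fourth moments and independent component analysis. \emph{Statistical Science}, 30:372--390, 2015.
\bibitem[Rohe and Zeng(2020)]{rz} K. Rohe and M. Zeng. Vintage factor analysis with Varimax performs statistical inference. arXiv:2004.05387, 2020. Published in \emph{Journal of the Royal Statistical Society B}, 85, 2023. Numbering follows the 2020 version.
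\bibitem[Thurstone(1947)]{thurstone} L. L. Thurstone. \emph{Multiple Factor Analysis}. University of Chicago Press, 1947.
\bibitem[van der Vaart(1998)]{vdv} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem[Xie(2021)]{xie} F. Xie. Entrywise limit theorems of eigenvectors for signal-plus-noise matrix models with weak signals. arXiv:2106.09840, 2021.
\bibitem[Xie and Xu(2023)]{xiexu} F. Xie and Y. Xu. Efficient estimation for random dot product graphs via a one-step procedure. \emph{Journal of the American Statistical Association}, 118:651--664, 2023.
\bibitem[Yan and Levin(2023)]{yanlevin} H. Yan and K. Levin. Minimax rates for latent position estimation in the generalized random dot product graph. arXiv:2307.01942, 2023.
\end{thebibliography}

\appendix

\section{Proofs for Propositions \ref{prop:identity} and \ref{prop:varimax}}

\begin{proof}[Proof of Proposition \ref{prop:identity}]
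Since $\wh V=\wt A^T\wh U\wh D^{-1}$, we have $J_d\wh V=\wh V$. Hence $\wh U=J_nA\wh V\wh D^{-1}$. Recentering adds back exactly what $J_n$ removes, so $\check Z=\sqrt n\,A\wh V\wh D^{-1}\wh R$. Finally, $W^T\wh V=\wt W^T\wh V$ and $E\Pi=\rho\,\Xi\wt W^T$, so
\[
A\wh V=\rho(Z+\Xi)\wt W^T\wh V+E(I_d-\Pi)\wh V.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:varimax}]
Let $f_n(Q)=n^{-1}\sum_{i,j}[XQ]_{ij}^4$ and $f(Q)=\sum_j\E[Z_1^oQ]_j^4$. As in \citet{rz}, independence gives $f(Q)=3k+\sum_l(\kappa_l-3)\sum_jQ_{lj}^4$ on $\oo(k)$. Put $S=\sum_l(1-\max_jQ_{lj}^2)$. Because $\sum_jQ_{lj}^4\le\max_jQ_{lj}^2$, every $P\in\pp(k)$ satisfies
\[
f(P)-f(Q)\ge(\min_l\kappa_l-3)\,S.
\]
If $S<1/2$, each row of $Q$ has an entry whose square exceeds $1/2$, and these entries lie in different columns. Their positions and signs define a $P\in\pp(k)$ with $\|Q-P\|_F^2=2\sum_l(1-\max_j|Q_{lj}|)\le2S$. If $S\ge1/2$, then $\|Q-P\|_F^2\le4k\le8kS$ for every $P$. In both cases some $P$ has $f(P)-f(Q)\ge c\|Q-P\|_F^2$.

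The polynomial $f_n-f$ has coefficients bounded by $C\delta$, so it is $C\delta$-Lipschitz on $\{\|Q\|\le1\}$. If $Q$ maximizes $f_n$, then
\[
c\|Q-P\|_F^2\le f(P)-f(Q)\le(f_n-f)(Q)-(f_n-f)(P)\le C\delta\|Q-P\|_F.\qedhere
\]
\end{proof}

\section{Proof of the main theorem}\label{app:main}

Let $N=n+d$, and extend the indexing by $z_{n+j}=y_j$ and $a_{n+j}=b_j$. For a constant $K$, call $(Z,Y)$ \textit{regular} if:
\begin{itemize}
\item the bound \eqref{eq:mgf} holds for all $i,j$;
\item $N^{-1}\sum_{i\le N}e^{c_0z_i}\le K$ and $\|(\wt W^T\wt W/d)^{-1}\|\le K$;
\item every sample moment of the rows of $Z^o$ of order at most four is within $K/\sqrt n$ of its expectation.
\end{itemize}
By the assumptions and the inequalities of Markov and Chebyshev, the lower limit of the probability of regularity tends to one as $K\to\infty$. So it suffices to fix $K$ and condition on a regular $(Z,Y)$. In this appendix and the next, probabilities are conditional, all bounds are uniform over regular $(Z,Y)$, and $n$ is large. The constants $c,C>0$ may depend on $K$ and the model, and may change from line to line.

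Regularity gives $1\le a_i\le z_i\le CL$ and $N^{-1}\sum_iz_i^p\le C$ for each fixed $p$. It also gives $\|\wt Z_i\|\le Cz_i$ and $\|\wt W_j\|\le Cy_j$. Define $\epsilon=\eta$ in the proportional case and $\epsilon=\eta/\sqrt L$ in the flat case. In both cases, for all $i\le N$,
\begin{equation}\label{eq:eps}
\epsilon\le\eta,\qquad\epsilon^2z_i\le C\eta^2a_i,\qquad\frac{\sigma^2a_i}{d\rho^2}\le C\epsilon^2.
\end{equation}
Put $\delta=\epsilon^2+n^{-1/2}$. The theorem follows from two propositions, which are proved after it.

\begin{prop}\label{prop:svd}
With probability tending to one, $\wh D$ is invertible, $\|T\|\le C$, $\|F\|_F\le C\epsilon^2\sqrt n$, and
\[
\|\Xi_i\|\le C\eta\sqrt{a_i},\qquad\|F_i\|\le C\eta^2a_i\qquad\text{for all }i\le n.
\]
\end{prop}

\begin{prop}\label{prop:moments}
Let $G\in\R^{n\times k}$ be any random matrix with $\|G\|_F=O_p(\delta\sqrt n)$ and $\max_i\|G_i\|/z_i=O_p(1)$. Then every sample moment of order at most four of the rows of $Z^o+\Xi+G$ is within $O_p(\delta)$ of the same moment of $Z_1^o$.
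\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bound on $\Xi_i$ is in Proposition \ref{prop:svd}. By Proposition \ref{prop:moments} with $G=0$, the rows of $Z^o+\Xi$ have sample mean $O_p(\delta)$ and sample covariance $I_k+O_p(\delta)$. By Proposition \ref{prop:identity},
\[
\sqrt n\,\wh U=J_n\{(Z^o+\Xi)T+F\}.
\]
Together with $\wh U^T\wh U=I_k$ and Proposition \ref{prop:svd}, this gives $T^TT=I_k+O_p(\delta)$. So the orthogonal polar factor $T_0$ of $T$ satisfies $\|T-T_0\|=O_p(\delta)$.

Let $X=\sqrt n\,\wh UT_0^T$. Then $X=Z^o+\Xi+G$, where
\[
G=J_n\big\{(Z^o+\Xi)(TT_0^T-I_k)+FT_0^T\big\}-(I_n-J_n)(Z^o+\Xi).
\]
The bounds just stated show that $G$ satisfies both conditions of Proposition \ref{prop:moments}. The matrix $T_0\wh R$ maximizes Varimax for $X$. So Proposition \ref{prop:varimax} gives $P_n\in\pp(k)$ with $\|T_0\wh R-P_n\|=O_p(\delta)$, and hence $\|T\wh RP_n^T-I_k\|=O_p(\delta)$. By Proposition \ref{prop:identity},
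\[
\check Z_iP_n^T-Z_i-\Xi_i=(Z_i+\Xi_i)(T\wh RP_n^T-I_k)+F_i\wh RP_n^T.
\]
Uniformly in $i$, this has norm $O_p(1)(\delta z_i+\eta^2a_i)$. By \eqref{eq:eps}, $\delta z_i\le C\eta^2a_i+z_i/\sqrt n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:svd}}

Define the scaled noise, its symmetrization, and an empirical Orlicz norm on $\R^N$:
\[
\EE=\frac{E}{\rho\sqrt{nd}},\qquad H=\begin{pmatrix}0&\EE\\ \EE^T&0\end{pmatrix},\qquad
\|w\|_\psi=\inf\Big\{s>0:\frac1N\sum_{i\le N}\cosh\frac{w_i}{s}\le2\Big\}.
\]
This norm is monotone in each $|w_i|$. With $z=(z_i)_{i\le N}$, it satisfies
\begin{equation}\label{eq:orlicz}
\max_i|w_i|\le\|w\|_\psi\log(4N),\qquad\|w\|_\psi\le\frac{\|w\|}{\log N},\qquad\|z\|_\psi\le C.
\end{equation}
The first bound holds because $\cosh(w_i/\|w\|_\psi)\le2N$. The second follows from $\sum_i(\cosh w_i-1)\le\cosh\|w\|-1$, which holds term by term in the power series. The third follows from regularity and Jensen's inequality. The next three lemmas are proved in Appendix \ref{app:tech}.

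\begin{lemma}\label{lem:norm}
With probability tending to one, $\|H\|\le C\epsilon$.
\end{lemma}

\begin{lemma}\label{lem:row}
For each fixed $w\in\R^N$ and $i\le N$, $\pr\big(|(Hw)_i|>C\eta\sqrt{a_i}\,\|w\|_\psi\big)\le2n^{-4}$.
\end{lemma}

\begin{lemma}\label{lem:resolvent}
Fix a constant $t_1$ and a vector $x\in\R^N$ with $|x_i|\le z_i$ for all $i$. With probability tending to one, for all $t\in[0,t_1]$ and $i\le N$,
\[
\big|[(I_N-tH)^{-1}x-x-tHx]_i\big|\le C\eta^2a_i.
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:svd}]
Pad the columns of $\wt Z$ and $\1_n$ with $d$ zeros below, and those of $\wt W$ and $\1_d$ with $n$ zeros above. These $2k+2$ fixed vectors have entries bounded by $Cz_i$. Work on the event where Lemma \ref{lem:norm} holds and Lemmas \ref{lem:row} and \ref{lem:resolvent} hold for all of them, with $t_1$ a large constant. In particular,
\begin{equation}\label{eq:linear}
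\|(\EE\wt W)_i\|+|(\EE\1_d)_i|\le C\eta\sqrt{a_i}\qquad\text{for all }i\le n.
\end{equation}
This bounds the rows of $\Xi=\sqrt{nd}\,\EE\wt W(\wt W^T\wt W)^{-1}$.

We have $\wt A/(\rho\sqrt{nd})=\wt Z\wt W^T/\sqrt{nd}+J_n\EE J_d$. The first term has rank $k$, with nonzero singular values in $[c,C]$. By Weyl's inequality, $\wh D_{ll}/(\rho\sqrt{nd})\in[c,C]$ for each $l$. Hence $\|T\|\le C$.

Fix $l$. Let $u$ and $v$ be the $l$th columns of $\sqrt n\,\wh U$ and $\sqrt n\,\wh V$, and let $t=\rho\sqrt{nd}/\wh D_{ll}\le t_1$. Since $J_nu=u$ and $J_dv=v$, the singular vector equations can be written as
\[
u-t\EE v=\wt Z\beta'+m'\1_n=:x',\qquad v-t\EE^Tu=\wt W\beta''+m''\1_d=:x''.
\]
Here $\beta'=t\wt W^Tv/\sqrt{nd}$ and $\beta''=t\wt Z^Tu/\sqrt{nd}$ are bounded by $C$. The scalars $m'=-t\1_n^T\EE v/n$ and $m''=-t\1_d^T\EE^Tu/d$ are bounded by $C\epsilon$.

Thus the stacked vectors satisfy $(u;v)=(I_N-tH)^{-1}(x';x'')$, and $(x';x'')$ is a combination of the $2k+2$ fixed vectors with bounded coefficients. By linearity, the first $n$ coordinates in Lemma \ref{lem:resolvent} give
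\begin{equation}\label{eq:second}
|[t\EE(v-x'')]_i|\le C\eta^2a_i.
\end{equation}
Also, $\|v-x''\|=\|t\EE^Tu\|\le C\epsilon\sqrt n$. So $\Pi(v-x'')=\wt W\beta$ with $\|\beta\|\le C\epsilon$. Because $\Pi\1_d=0$,
\[
(I_d-\Pi)v=(v-x'')+m''\1_d-\wt W\beta.
\]
The $l$th column of $F$ is $t\EE(I_d-\Pi)v$. Its Euclidean norm is at most $C\epsilon^2\sqrt n$. By \eqref{eq:linear} and \eqref{eq:second}, its $i$th entry is at most $C\eta^2a_i+C\epsilon\eta\sqrt{a_i}\le C\eta^2a_i$ in absolute value.
\end{proof}

\subsection{Proof of Proposition \ref{prop:moments}}

\begin{proof}
The bound \eqref{eq:mgf} implies $\E E_{ij}^2\le2\sigma^2a_ib_j$. By \eqref{eq:eps},
\[
\E\|\Xi_i\|^2\le\frac{C\sigma^2a_i}{\rho^2d^2}\sum_jb_jy_j^2\le C\epsilon^2.
\]
Let $\varphi$ be a monomial of degree at most four. Since $\max_i(\|\Xi_i\|+\|G_i\|)/z_i=O_p(1)$, Taylor's theorem gives, uniformly in $i$,
\[
\big|\varphi(Z^o_i+\Xi_i+G_i)-\varphi(Z_i^o)-\nabla\varphi(Z_i^o)\cdot\Xi_i\big|\le O_p(1)\big(z_i^3\|G_i\|+z_i^2\|\Xi_i\|^2\big).
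\]
Now average over $i$. The terms $\nabla\varphi(Z_i^o)\cdot\Xi_i$ are independent and centered, so their average is $O_p(\epsilon/\sqrt n)$. The average of $z_i^3\|G_i\|$ is $O_p(\delta)$ by Cauchy--Schwarz. The average of $z_i^2\|\Xi_i\|^2$ is $O_p(\epsilon^2)$ by Markov's inequality. By regularity, the average of $\varphi(Z_i^o)$ is within $K/\sqrt n$ of the population moment.
\end{proof}

\section{Technical proofs}\label{app:tech}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
We use Corollary 3.12 and Remark 3.13 of \citet{bvh}. Let $X$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent and centered, with $|X_{ij}|\le M$ and $\max_i\sum_j\E X_{ij}^2\le s^2$. Then, for a universal $C$ and all $t\ge0$,
\begin{equation}\label{eq:bvh}
\pr(\|X\|>Cs+t)\le N\exp\{-t^2/(CM^2)\}.
\end{equation}
Let $\bar\sigma=\max_{ij}\sigma_{ij}\le C\sigma L$. If $\bar\sigma\le n^{-1/4}$, set $\lambda=L/4$. Otherwise set $\lambda=1/\max(1,\bar\sigma)$. In both cases \eqref{eq:mgf} applies at $\pm\lambda$, and its right side is bounded. So $M=4L/\lambda$ satisfies $\pr(|E_{ij}|>M)\le Cn^{-4}$.

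Moreover, $M\sqrt L\le C\sigma\sqrt d$. In the first case this is because $M=16$ and $d\sigma^2\ge L$. In the second it is because $\sigma\ge n^{-1/4}\max(1,\bar\sigma)/(CL)$.

Let $E^\flat_{ij}=E_{ij}\1\{|E_{ij}|\le M\}$. Then $E^\flat=E$ with probability tending to one. By Cauchy--Schwarz, $|\E E^\flat_{ij}|\le C\bar\sigma n^{-2}$, so $\|\E E^\flat\|\le C\sigma$. Apply \eqref{eq:bvh} to the symmetrization of $E^\flat-\E E^\flat$, with $s^2=Cd\sigma^2\max_{i\le N}a_i$ and $t$ a large multiple of $M\sqrt L$. This gives $\|E\|^2\le Cd\sigma^2\max_{i\le N}a_i$ with probability tending to one. The last bound in \eqref{eq:eps} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:row}]
Take $i\le n$; the case $i>n$ is symmetric. Scale so that $\|w\|_\psi=1$, and write $w_1,\dots,w_d$ for the last $d$ coordinates. Let $\lambda=\frac14\{L/(d\sigma^2a_i)\}^{1/2}\le\frac14$. By \eqref{eq:orlicz}, $\lambda|w_j|\sigma_{ij}\le CL^2/\sqrt d\le1$. So \eqref{eq:mgf} gives
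\[
\log\E\exp\Big(\pm\lambda\sum_jE_{ij}w_j\Big)\le\lambda^2\sigma^2a_i\sum_jb_jw_j^2e^{|w_j|/4}\le C\lambda^2\sigma^2a_iN\le CL.
\]
The middle step uses Cauchy--Schwarz and $w^4e^{|w|/2}\le C\cosh w$. By Chernoff's bound, $|\sum_jE_{ij}w_j|\le(C+4)L/\lambda$ with probability at least $1-2n^{-4}$. Divide by $\rho\sqrt{nd}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:resolvent}]
First let $t$ lie in a grid of mesh $1/n$ in $[0,t_1]$. Let $h_i$ be the $i$th column of $H$, and let $H^{(i)}$ be $H$ with row and column $i$ set to zero. Define
\[
g=(I_N-tH)^{-1}x,\quad f=g-x,\quad R^{(i)}=(I_N-tH^{(i)})^{-1},\quad f^{(i)}=R^{(i)}x-x,
\]
with $f^{(i)}=0$ if the inverse does not exist. The vector $f^{(i)}$ is independent of $h_i$. By Lemmas \ref{lem:norm} and \ref{lem:row} and a union bound over $O(n^2)$ pairs $(i,t)$, with probability tending to one,
\begin{equation}\label{eq:event}
\|H\|\le C\epsilon,\qquad|h_i^Tx|\le C\eta\sqrt{a_i},\qquad|h_i^Tf^{(i)}|\le C\eta\sqrt{a_i}\,\|f^{(i)}\|_\psi
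\end{equation}
for all of these pairs. On this event all the inverses exist and have norm at most $2$.

Since $H_{ii}=0$, we have $H=H^{(i)}+e_ih_i^T+h_ie_i^T$ and $R^{(i)}e_i=e_i$. Therefore
\begin{equation}\label{eq:loo}
f=f^{(i)}+t(h_i^Tg)e_i+tg_iR^{(i)}h_i.
\end{equation}
The vectors $f^{(i)}$ and $R^{(i)}h_i$ vanish in coordinate $i$. So $f^{(i)}+tg_iR^{(i)}h_i$ is $f$ with that coordinate set to zero. By \eqref{eq:orlicz}, $|g_i|\le CL(1+\|f\|_\psi)$ and $\|R^{(i)}h_i\|_\psi\le C\epsilon/L$. The two logarithms cancel, which gives
\begin{equation}\label{eq:loonorm}
\|f^{(i)}\|_\psi\le\|f\|_\psi+C\epsilon(1+\|f\|_\psi).
\end{equation}
Next, $f_i=th_i^Tg=th_i^Tx+th_i^Tf$. Substituting \eqref{eq:loo} yields
\[
f_i-th_i^Tx=th_i^Tf^{(i)}+t^2g_i\,h_i^TR^{(i)}h_i.
\]
By \eqref{eq:event} and \eqref{eq:loonorm},
\begin{equation}\label{eq:self}
|f_i-th_i^Tx|\le C\eta\sqrt{a_i}\,(\|f\|_\psi+\epsilon)+C\epsilon^2(z_i+|f_i|).
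\end{equation}
Because $\epsilon\le\eta\to0$, the term $C\epsilon^2|f_i|$ can be absorbed, leaving $|f_i|\le C\eta z_i(1+\|f\|_\psi)$ for every $i$. Monotonicity and $\|z\|_\psi\le C$ give $\|f\|_\psi\le C\eta(1+\|f\|_\psi)$. Hence $\|f\|_\psi\le C\eta$ and $|f_i|\le z_i$. Putting these into \eqref{eq:self} and using \eqref{eq:eps} proves the claim on the grid.

The vector in the lemma equals $t^2H^2(I_N-tH)^{-1}x$. Its derivative in $t$ has norm at most $C\epsilon^2\sqrt n$. So moving $t$ to the nearest grid point changes each coordinate by at most $C\eta^2/\sqrt n$.
\end{proof}

\section{Proofs of Corollary \ref{cor:count} and Theorem \ref{thm:sharp}}\label{app:sharp}

\subsection{The upper bounds}

\begin{proof}[Proof of Corollary \ref{cor:count}]
For both distributions, the left side of \eqref{eq:mgf} is at most $\A_{ij}(e^\lambda-1-\lambda)\le\rho\|B\|z_iy_j\lambda^2e^{|\lambda|}$. So the proportional case holds with $\sigma^2=\rho\|B\|$ and $\eta^2\asymp L/\Delta$. By Theorem \ref{thm:main}, the error in row $i$ is $O_p(1)(\eta\sqrt{z_i}+\eta^2z_i+z_i/\sqrt n)$, uniformly in $i$. Both claims follow from $\Delta=O(n)$ and $\max_iz_i=O_p(L)$.
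\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
By a union bound, all $z_i$ and $y_j$ are at most $2L/c_0$ with probability tending to one. On that event $3\bar\rho\le\sigma^2:=C_1\rho L^2$, for a fixed $C_1$. We use $e^x\le1+x+2(\cosh x-1)$ and the even moments in \eqref{eq:rznoise}. For $|\lambda|\le1/\sigma$, they give
\[
\E(e^{\lambda E_{ij}}\mid Z,Y)-1\le2\bar\rho(\cosh\lambda-1)+\sum_{p\ge1}\frac{(\bar\rho\lambda^2)^p}{p}\le\bar\rho\lambda^2\big(e^{|\lambda|}+\tfrac32\big)\le\sigma^2\lambda^2e^{|\lambda|}.
\]
So the flat case holds with $\eta^2=C_1L^3/\Delta\to0$. Theorem \ref{thm:main} gives $\err(\check Z)=O_p(\eta+L/\sqrt n)$.
\end{proof}

\subsection{The lower bound}

From here on the rows of $Y$ are iid and independent of $Z$. We take them from one infinite sequence. When we condition on that sequence, we assume that it obeys the strong law for the averages that appear. Dominated convergence then removes the conditioning.

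The next lemma applies Le Cam's two-point argument to every row at once.

\begin{lemma}\label{lem:lower}
Condition on $Y$, and suppose that the pairs $(Z_i,A_i)$ are iid. Let $\pr_\omega$ be the law of $A_1$ given $Z_1=\omega$. Let $S\subset\R^k$ be a unit cube and $h\in\R^k$, both possibly depending on $n$, and put $S'=(S+h)\cup(S-h)$. Suppose that there are constants with $\beta_1+\beta_2<1$ such that, for large $n$:
\begin{enumerate}
\item[i)] $Z_1$ has density at least $n^{-\beta_1}$ on $S'$;
\item[ii)] for all $\omega\in S$, the variables $\Lambda_\pm=\log(d\pr_\omega/d\pr_{\omega\pm h})$ have mean at most $\beta_2L$ and variance at most $CL$ under $\pr_\omega$.
\end{enumerate}
Let $X$ be any oracle estimator. With probability tending to one, for every $P\in\pp(k)$ there is an $i$ with $Z_i\in S'$ and $\|X_iP^T-Z_i\|\ge\|h\|$.
\end{lemma}

\begin{proof}
Say that a guess $b\in\R^k$ \textit{fails} on row $i$ if $Z_i\in S'$ and $\|b-Z_i\|\ge\|h\|$. For $\omega\in S$, Jensen's inequality gives
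\[
\int\min(d\pr_{\omega+h},d\pr_{\omega-h})\ge\E_\omega e^{-\max(\Lambda_+,\Lambda_-)}\ge\exp(-\beta_2L-2\sqrt{CL}).
\]
No point is closer than $\|h\|$ to both $\omega+h$ and $\omega-h$. So any rule $b(A_1)$ fails on row $1$ with probability at least
\[
\frac{n^{-\beta_1}}2\int_S\sum_\pm\pr_{\omega\pm h}\big(\|b(A_1)-(\omega\pm h)\|\ge\|h\|\big)\,d\omega\ \ge\ \frac12n^{-\beta_1-\beta_2}e^{-2\sqrt{CL}}=:\pi_n.
\]
Let $\pi(A_i)$ be the infimum over $b$ of the probability, given $A_i$, that $b$ fails on row $i$. This probability is upper semicontinuous in $b$, so rational $b$ suffice, and there are measurable near-minimizers. Hence $\E\pi(A_1)\ge\pi_n$.

Given $A$ and the estimator's own randomness, the rows $Z_i$ are independent and the law of $Z_i$ depends only on $A_i$. So, for a fixed $P$, the probability that $XP^T$ fails on no row is at most
\[
\E\prod_i\{1-\pi(A_i)\}\le(1-\pi_n)^n\to0.
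\]
Take a union bound over the finite set $\pp(k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
Let $B=I_k$, and let the entries of $Z$ and $Y$ be independent standard exponentials. These have variance one and kurtosis nine. Let the $E_{ij}$ be iid $N(0,\rho L^2/5)$, independent of $(Z,Y)$. Except with probability at most $e^{-\sqrt n}+e^{-d/\sqrt n}$, which is summable,
\[
\bar\rho\ge\rho\max_iZ_{i1}\max_jY_{j1}\ge\rho L^2/4.
\]
So \eqref{eq:rznoise} holds eventually, almost surely.

Apply Lemma \ref{lem:lower} with $S=[1,2]^k$ and $h=\frac14\min\{1,L^{3/2}/\sqrt\Delta\}e_1$. The density is bounded below on $S'$, so $\beta_1=1/4$ works. The variables $\Lambda_\pm$ are Gaussian, with variance twice their mean. That mean is
\[
\frac{\rho^2\|h\|^2\sum_jY_{j1}^2}{2\rho L^2/5}=(5+o(1))\frac{\Delta\|h\|^2}{L^2}\le\frac L2.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:const}}\label{app:const}

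Put $\zeta=L^{1/\alpha}$, so that $r^2=\zeta L/\Delta$. Integrating the densities gives $\pr(Z_{1l}\ge\zeta t)=n^{-\theta_lt^\alpha+o(1)}$ for each $t\ge0$. In particular,
\begin{equation}\label{eq:max}
\|Z\|_{\max}/\zeta\to m_0:=\max_l\theta_l^{-1/\alpha}\quad\text{in probability}.
\end{equation}
When $\rho\to0$ and $r\to0$, we have $\Delta\gg L$ and
\begin{equation}\label{eq:negligible}
\zeta\,(L/\Delta+n^{-1/2})=r^2+r\sqrt{\zeta\Delta/(Ln)}=o(r).
\end{equation}

Assumption \ref{as:tail} makes $\Sigma$ invertible. On $(0,\infty)^k$, the matrix $\II(x)$ is finite and continuous because $w_l/(x\cdot w)\le1/x_l$. It is positive definite because $\Sigma$ is. The random vectors $\sqrt{x\cdot w}\;\wt w\Sigma^{-1}$ and $w/\sqrt{x\cdot w}$ have second moment matrices $\Gamma(x)$ and $\II(x)$, and their cross moment matrix is $I_k$. The matrix Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cr}
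\|\II(x)^{-1}\|\le\|\Gamma(x)\|.
\end{equation}
The set $\{\Theta<1\}$ is non-empty and bounded, so $0<c_*\le\cv<\infty$.

Parts (a) and (c) share the following maximal inequality.

\begin{lemma}\label{lem:max}
Let $Z$ be measurable with respect to a $\sigma$-field $\mathcal F$, and let $\phi\ge0$ be continuous on $[0,\infty)^k$. Suppose that random vectors $\xi_1,\dots,\xi_n$ satisfy, for each unit vector $u$ and each $\lambda>0$,
\[
\max_i\Big\{\frac1L\log\E\big(e^{\lambda L(\xi_i\cdot u)/r}\mid\mathcal F\big)-\frac{\lambda^2}2\phi(Z_i/\zeta)\Big\}\le o_p(1).
\]
Then $\max_i\|\xi_i\|/r\le[2\sup_{x\ge0}\phi(x)\{1-\Theta(x)\}]^{1/2}+o_p(1)$.
\end{lemma}

\begin{proof}
Let $c$ exceed the claimed bound, and fix $u$. By \eqref{eq:max}, we may assume that all $Z_i/\zeta$ lie in $[0,2m_0]^k$. For each $x$ in this cube there is a $\lambda>0$ with
\[
\Theta(x)+\lambda c-\lambda^2\phi(x)/2>1.
\]
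Indeed, take $\lambda=c/\phi(x)$ if $\phi(x)>0$, and take $\lambda$ large otherwise. By continuity and compactness, finitely many boxes $S$ cover the cube, each with its own $\lambda,\nu>0$ such that
\[
\inf_S\Theta+\lambda c-\tfrac12\lambda^2\sup_S\phi\ge1+2\nu.
\]
The infimum is the value at the lower corner of $S$, so $\pr(Z_1/\zeta\in S)\le n^{-\inf_S\Theta+o(1)}$.

Outside an $\mathcal F$-measurable event of vanishing probability, the maximum in the hypothesis is at most $\nu$. Apply Chernoff's bound given $\mathcal F$, and sum over $i$. The probability that some $i$ has $Z_i/\zeta\in S$ and $\xi_i\cdot u>cr$ is then at most $n^{-\nu+o(1)}+o(1)$. Take a union over the boxes and over a finite, arbitrarily fine net of unit vectors $u$.
\end{proof}

We also use one calculation twice. For weights $q_j$ and fixed $\lambda\in\R$, put $s=\lambda L/(r\Delta)=\lambda r/\zeta$. Conditionally on $Z$ and $Y$, the Poisson cumulant function gives
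\begin{align}
\frac1L\log\E\exp\Big(\frac{\lambda L}{r\Delta}\sum_jE_{ij}q_j\Big)
&=\frac\rho L\sum_j(Z_i\cdot W_j)(e^{sq_j}-1-sq_j)\nonumber\\
&=\frac{\lambda^2}{2d}\sum_j\frac{Z_i\cdot W_j}{\zeta}\,q_j^2\big\{1+O(|sq_j|e^{|sq_j|})\big\}.\label{eq:cumulant}
\end{align}

\subsection{The constant for \vsp}

\begin{proof}[Proof of part (a)]
By Theorem \ref{thm:main} in the proportional case, \eqref{eq:max}, and \eqref{eq:negligible},
\[
\|\check ZP_n^T-Z-\Xi\|_{2\to\infty}=o_p(r).
\]
We show that $\|\Xi\|_{2\to\infty}/r\to\cv$. This suffices, because $P_n$ then attains the minimum in $\err(\check Z)$. Indeed, with probability tending to one, any two distinct $P,P'\in\pp(k)$ satisfy $\|Z(P-P')\|_{2\to\infty}\ge\|Z(P-P')\|_F/\sqrt n\ge1$.

Condition on $Y$. For a unit row vector $u$, we have $\Xi_i\cdot u=\Delta^{-1}\sum_jE_{ij}q_j$ with $q_j=\wt W_j(\wt W^T\wt W/d)^{-1}u^T$. Here $|q_j|\le Cy_j$ and $s\to0$. By the strong law and Assumption \ref{as:tail}, the expression \eqref{eq:cumulant} equals
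\begin{equation}\label{eq:gammalimit}
\tfrac12\lambda^2\,u\Gamma(Z_i/\zeta)u^T+o(1),
\end{equation}
uniformly for $Z_i/\zeta$ in a bounded set. Lemma \ref{lem:max} with $\phi=\|\Gamma\|$ gives the upper bound.

For the lower bound, let $0<c<\cv$. Choose $x\in(0,\infty)^k$ with $\Theta(x)+c^2/(2\|\Gamma(x)\|)<1$, and let $u$ be a leading unit eigenvector of $\Gamma(x)$. The cube $S=\zeta x+[0,1]^k$ has $\pr(Z_1\in S)=n^{-\Theta(x)+o(1)}$.

We use the following case of the G\"artner--Ellis theorem \citep[Theorem 2.3.6]{dz}. If $L^{-1}\log\E e^{\lambda LV_n}\to\lambda^2\tau/2$ for every real $\lambda$, with $\tau>0$, then $\pr(V_n>c)\ge n^{-c^2/(2\tau)-o(1)}$. By \eqref{eq:gammalimit}, this applies to $V_n=\Xi_1\cdot u/r$ with $\tau=\|\Gamma(x)\|$, conditionally on any sequence of values of $Z_1$ in $S$. So the bound is uniform over $S$, and
\[
n\,\pr(\|\Xi_1\|>cr)\ge n^{1-\Theta(x)-c^2/(2\|\Gamma(x)\|)-o(1)}\to\infty.
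\]
Given $Y$, the rows $\Xi_i$ are iid. Hence $\pr(\|\Xi\|_{2\to\infty}>cr)\to1$.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of part (b)]
An oracle estimator can simulate data with a smaller $\rho$ by thinning the counts. So we may assume $r\le1$ for the first claim and $\Delta\ge L$ for the second.

For $\omega\in(0,\infty)^k$ and $W_j\ne0$, put $\mu_j=\rho\,\omega\cdot W_j$ and $t_j=(h\cdot W_j)/(\omega\cdot W_j)$. Then $|t_j|\le\max_l|h_l|/\omega_l$. The variables $\Lambda_\pm$ in Lemma \ref{lem:lower} have mean and variance
\begin{equation}\label{eq:kl}
\sum_j\mu_j\{\pm t_j-\log(1\pm t_j)\}\qquad\text{and}\qquad\sum_j\mu_j\log^2(1\pm t_j).
\end{equation}

Let $0<c<c_*$. Choose $x\in(0,\infty)^k$ with $\Theta(x)+c^2/(2\|\II(x)^{-1}\|)<1$. Let $u$ be a unit eigenvector for the smallest eigenvalue of $\II(x)$. Take $S=\zeta x+[0,1]^k$ and $h=cru$. The density on $S'$ is $n^{-\Theta(x)+o(1)}$. Uniformly over $\omega\in S$, we have $\max_j|t_j|\to0$ and
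\[
\sum_j\mu_jt_j^2=(1+o(1))\frac{\Delta c^2r^2}{\zeta}\,u\II(x)u^T=(1+o(1))\frac{c^2L}{\|\II(x)^{-1}\|}.
\]
The variances in \eqref{eq:kl} are asymptotic to this quantity, and the means are asymptotic to half of it. Lemma \ref{lem:lower} gives the first claim.

For the second claim, take $S=[t,t+1]^k$ with $t\ge1$ fixed and so large that the density is bounded below on $[t-1,t+2]^k$. Take $h=c''\sqrt{L/\Delta}\,e_1$ with $c''\le1/2$. Then $|t_j|\le1/2$, and both sums in \eqref{eq:kl} are at most $C\Delta\|h\|^2$. This is at most $L/2$ when $c''$ is small. Lemma \ref{lem:lower} applies, and $z_i$ is bounded when $Z_i\in S'$.
\end{proof}

\subsection{The reweighted estimator}

\begin{proof}[Proof of part (c)]
Given $Z$ and $Y$, the matrices $A'$ and $A''$ are independent and Poisson, with means $\gamma\A$ and $(1-\gamma)\A$. Let $E'$ and $E''$ be their noise matrices, let $\Delta''=(1-\gamma)\Delta$, and let $\mathcal F=\sigma(Z,Y,A')$. Until the last paragraph, constants may depend on $\gamma$.

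\textbf{Part 1: the pilot estimates.} Theorem \ref{thm:main} and part (a) apply to $A'$. The column means of $Z$ have positive limits. So, after the signs are chosen, $P_n$ is a permutation with probability tending to one. The procedure is equivariant under permutations, so we take $P_n=I_k$.

Put $\delta=L/\Delta+n^{-1/2}$. By \eqref{eq:main}, $Z'=Z+\Xi'+G$, where $\Xi'$ is defined by \eqref{eq:xi} for $A'$ and $\max_i\|G_i\|/z_i=O_p(\delta)$. This gives $\|Z'-Z\|_F^2/n=O_p(\delta)$ and $Z^TG/n=O_p(\delta)$. The rows of $\Xi'$ are conditionally independent and centered, with the second moment bound in the proof of Proposition \ref{prop:moments}. So $Z^T\Xi'/n=O_p(n^{-1/2})$. Hence
\begin{equation}\label{eq:gram}
Z'^TZ/n=Z^TZ/n+O_p(\delta),\qquad Z'^TZ'/n=Z^TZ/n+O_p(\delta),
\end{equation}
and $Z^TZ/n$ has an invertible limit. Next,
\[
\frac{A'^TZ'(Z'^TZ')^{-1}}{\gamma\rho}=WZ^TZ'(Z'^TZ')^{-1}+\frac{E'^TZ'(Z'^TZ')^{-1}}{\gamma\rho}.
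\]
By \eqref{eq:gram} and Lemma \ref{lem:norm}, this is within $o_p(\sqrt d)$ of $W$ in Frobenius norm. Taking positive parts moves it no further from $W\ge0$. Define $\bar x_i=Z_i/\zeta+\gamma m_0\1_k^T$. With \eqref{eq:max} and $\|Z'-Z\|_{2\to\infty}=o_p(1)$, we obtain
\begin{equation}\label{eq:pilot}
\|W'/(\gamma\rho)-W\|_F=o_p(\sqrt d),\qquad\max_i\|x_i/\zeta-\bar x_i\|=o_p(1).
\end{equation}
With probability tending to one, all $\bar x_i$ and $x_i/\zeta$ lie in a fixed compact box $\mathcal K\subset(0,\infty)^k$.

\textbf{Part 2: the weights.} Let $q(x,w)=w/(x\cdot w)$, with $q(x,0)=0$. Rescaling $Q^{(i)}$ does not change the output. So we may take its rows to be $Q_j^{(i)}=q(x_i/\zeta,W_j'/(\gamma\rho))$. For $x\in\mathcal K$ and $w\ge0$, the function $q$ is bounded, and it is Lipschitz in $x$ uniformly in $w$. It also satisfies
\[
(x\cdot w)\{q(x,w')-q(x,w)\}=(w'-w)+\{x\cdot(w-w')\}\,q(x,w').
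\]
Since $x\cdot w\ge c\|w\|$, it follows that
\[
\|w\|\,\|q(x',w')-q(x,w)\|\le C\big(\|w'-w\|+\|w\|\|x'-x\|\big)
\]
for $x,x'\in\mathcal K$ and $w,w'\ge0$. By \eqref{eq:pilot},
\[
\max_i\frac1d\sum_j\|W_j\|\,\|Q_j^{(i)}-q(\bar x_i,W_j)\|=o_p(1).
\]
The Lipschitz property makes the law of large numbers for $W_j^Tq(x,W_j)$ uniform over $x\in\mathcal K$. Therefore, uniformly in $i$,
\begin{equation}\label{eq:sandwich}
M^{(i)}:=\frac{W^TQ^{(i)}}d=\II(\bar x_i)+o_p(1),\qquad
\frac1d\sum_j(\bar x_i\cdot W_j)\,Q_j^{(i)T}Q_j^{(i)}=\II(\bar x_i)+o_p(1).
\end{equation}
In particular, on an $\mathcal F$-measurable event of probability tending to one, every entry of every $Q^{(i)}(M^{(i)})^{-1}$ is bounded by $C$.

\textbf{Part 3: linearization.} Define $\Xi^{(i)}=E''Q^{(i)}(M^{(i)})^{-1}/\Delta''$, and let $\xi_i$ be its $i$th row. Then $A''Q^{(i)}=\Delta''(Z+\Xi^{(i)})M^{(i)}$, so
\begin{equation}\label{eq:zgamma}
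Z_i^\gamma=(Z_i+\xi_i)\big(Z'^TZ+Z'^T\Xi^{(i)}\big)^{-1}Z'^TZ'.
\end{equation}
Given $\mathcal F$, each entry of $\Delta''Z'^T\Xi^{(i)}$ is a weighted sum of independent centered Poisson variables. With probability tending to one, the weights are at most $CL$ and the variance of the sum is at most $Cn\Delta$. Bernstein's inequality and a union bound over $i$ give
\[
\max_i\|Z'^T\Xi^{(i)}\|=O_p\big((\sqrt{n\Delta L}+L^2)/\Delta\big)=O_p(\sqrt n).
\]
With \eqref{eq:gram} and \eqref{eq:zgamma}, this shows that $Z_i^\gamma=(Z_i+\xi_i)\{I_k+O_p(\delta)\}$, uniformly in $i$.

\textbf{Part 4: the constant.} Apply the calculation \eqref{eq:cumulant} to $E''$ given $\mathcal F$, with the bounded weights $q_j=Q_j^{(i)}(M^{(i)})^{-1}u^T$. Replacing $\rho$ and $\Delta$ by $(1-\gamma)\rho$ and $\Delta''$, with $r$ unchanged, multiplies the result by $1/(1-\gamma)$. Since $Z_i/\zeta\le\bar x_i$ coordinatewise, \eqref{eq:sandwich} shows that Lemma \ref{lem:max} applies with
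\[
\phi(x)=\frac{\|\II(x+\gamma m_0\1_k^T)^{-1}\|}{1-\gamma}.
\]
Thus $\max_i\|\xi_i\|/r\le c_\gamma+o_p(1)$, where $c_\gamma^2=2\sup_{x\ge0}\phi(x)\{1-\Theta(x)\}$. By Part 3 and \eqref{eq:negligible},
\[
\max_i\|Z_i^\gamma-Z_i-\xi_i\|=O_p(\zeta\delta)=o_p(r).
\]
So $\err(Z^\gamma)/r\le c_\gamma+o_p(1)$.

Finally, let $x\ge0$ with $\Theta(x)\le1$, and put $x'=x+\gamma m_0\1_k^T$. By the definition of $c_*$ and \eqref{eq:cr},
\[
2\|\II(x')^{-1}\|\{1-\Theta(x)\}\le c_*^2+2\|\Gamma(x')\|\{\Theta(x')-\Theta(x)\}\le c_*^2+C\gamma,
\]
where $C$ does not depend on $\gamma$. So $c_\gamma^2\le(c_*^2+C\gamma)/(1-\gamma)$. Because $c_*>0$ and $\gamma<1/2$, this gives $c_\gamma\le c_*+C\gamma$.
\end{proof}

\end{document}
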